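# On the Optimal Trade-off between Privacy and True Ties in Community-Preserving Network Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher wants to release a network whose communities can be recovered exactly. An adversary already knows a random fraction $s$ of its ties, with names attached. How many true ties can each user keep? Earlier thresholds concern particular ways of perturbing the network. We optimize over the perturbation itself, in the Stochastic Block Model with logarithmic degrees.

Among all sanitizers that delete edges and leave each user $k\ge3$ ties, the smallest possible fraction of re-identified users equals the 2-core density of $s$-percolation on the $k$-regular tree. A polynomial-time sanitizer attains this value and preserves the communities whenever the input is above the exact recovery threshold. The value is zero exactly when $(k-1)s\le1$. In that case the adversary's posterior for a typical user converges in total variation to the uniform distribution on the user's community.

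We also treat sanitizers that insert arbitrary fake ties. Almost every user of large published degree can be re-identified with probability asymptotically at least the fraction of that user's published ties that are true. If this fraction must be at least $\theta$, the optimal re-identification rate is $1/\lfloor1/\theta\rfloor$.

## 1 Introduction

Operators of social networks share their graphs with researchers and commercial partners, often with sensitive attributes attached to the vertices. Removing the names offers little protection, because a second network on the same people can be aligned with the released one [16]. A publisher must therefore change the graph, and would like to know how much of it can be spared.

Cullina, Singhal, Kiyavash and Mittal [6] gave this question a precise form, with community recovery as the task that the release must support. They showed that random edge subsampling can prevent *exact* deanonymization while allowing exact community recovery, and they asked for stronger privacy guarantees. Subsampling cannot provide them. Exact community recovery from a subsample needs growing degrees, and growing degrees expose almost every user (see [5], and Theorem 1 below). This leaves open what a better sanitizer could do.

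**Contributions.** We let the publisher use any randomized function of its graph. Community recovery alone is then too weak a requirement, since the publisher could compute the communities and release a synthetic graph. So we also require the release to contain true ties.

For $k\ge3$ and $0<s\le1$, let $\eta$ be the largest solution in $[0,1]$ of $\eta=1-(1-s\eta)^{k-1}$, and put
$$\rho(k,s)=\mathbb P[\mathrm{Bin}(k,s\eta)\ge2].$$
This is the probability that two edge-disjoint infinite open paths leave the root in $s$-percolation on the $k$-regular tree. It vanishes exactly when $(k-1)s\le1$. We prove the following.

- One seedless attack identifies a fraction $\rho(k,s)-o(1)$ of the users against **every** sanitizer that only deletes edges and leaves users $k$ ties (Theorem 1).
- An efficient sanitizer of this kind preserves the communities exactly and holds **every** attack to a fraction $\rho(k,s)+o(1)$ (Theorem 2).
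- If $(k-1)s\le1$, this sanitizer reveals asymptotically nothing about where a typical user is, beyond the user's community (Theorem 3).
- Against an adversary with $o(n)$ seeds, adding $n^{1+o(1)}$ fake ties does not move this threshold (Theorem 4).
- For arbitrary sanitizers and large degrees, a user's probability of re-identification is asymptotically at least the precision of the user's published ties (Theorem 5). The resulting optimal rate is attained by the automorphism-based anonymization of [24] (Corollary 2).

For example, if the adversary knows a tenth of the ties, every user can keep eleven true ties with perfect anonymity. No choice of twelve ties per user, made by deletion alone, is safe.

We know of no earlier sharp re-identification bounds that range over all sanitizers. The publisher sees the whole graph and may correlate its choices in any way, so the published edges are not independent.

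Section 2 collects facts about the block model, Section 3 reviews earlier work, and Section 4 defines sanitizers and attacks. Section 5 gives the attack on edge deletion and Section 6 the optimal sanitizer. Section 7 treats fake ties, and Section 8 concludes.

## 2 The Stochastic Block Model

The users $[n]$ are split uniformly at random into a fixed number $C\ge2$ of communities of size $m=n/C$. In $SBM(n,p,q)$, pairs are joined independently, with probability $p$ inside a community and $q$ otherwise. Throughout, $p=a\log n/n$ and $q=b\log n/n$ for constants $a>b>0$. We write w.h.p. for "with probability $1-o(1)$". We use two published results.

**Fact A [10].** If $\sqrt a-\sqrt b>\sqrt C$, a polynomial-time semidefinite program recovers the communities of $SBM(n,p,q)$ exactly, w.h.p.

**Fact B [3, 4].** Fix $k$ and $\epsilon>0$. An Erdős–Rényi graph on $m$ vertices with edge probability at least $(1+\epsilon)\log m/m$ w.h.p. contains $k$ edge-disjoint Hamilton cycles. A polynomial-time algorithm finds one Hamilton cycle w.h.p.

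The *$r$-ball* of a vertex is the subgraph induced by the vertices within distance $r$ of it.

**Lemma 1.** *W.h.p., $G\sim SBM(n,p,q)$ has maximum degree at most $\Delta=K_0\log n$, for a constant $K_0$, and has at most $\sqrt n$ cycles of length at most $\sqrt{\log n}$. Consequently, for each fixed $r$, all but $n^{2/3}$ of its $r$-balls are trees.*

*Proof.* The degree bound follows from the Chernoff bound. The expected number of short cycles is at most $\sum_{j\le\sqrt{\log n}}(a\log n)^j=n^{o(1)}$, so Markov's inequality applies. An $r$-ball that is not a tree contains a cycle of length at most $2r+1$, and each such cycle lies in $O(\Delta^r)$ balls. ∎

**Remark.** The attacks below never use the community labels. The communities matter only for the sanitizers.

## 3 Related Work

### 3.1 Network Deanonymization

Pedarsani and Grossglauser [18] introduced the model of two subsampled random graphs. For the block model, Rácz and Sridhar [19] closed the factor of two that [6] left in the exact matching threshold.

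For partial matching of Erdős–Rényi graphs, Cullina, Kiyavash, Mittal and Poor [5] showed that diverging degree in the intersection graph exposes almost all vertices. Ganassali, Massoulié and Lelarge [9] proved impossibility by permuting tree components of the intersection graph, and Ding and Du [7] found the sharp threshold. Du [8] bounded the recoverable fraction through balanced loads. For average degree $n^{o(1)}$, his bounds are the sizes of the 2-core and of the giant component. Vassaux [22] treats inhomogeneous models by comparing balanced loads with the self-overlap of the graph.

In these works the two graphs come from a given random model, and no publisher optimizes the release. We borrow the density objective of Section 5 from [7, 8]. Our Lemma 2 is a self-overlap bound in the sense of [22], related to the robust asymmetry results of [11, 17]. The exchanges of Section 6.2 develop the symmetry arguments of [6, 9].

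Ameen and Hajek [2] let an opponent rewire the edges at a limited fraction of the vertices. Our publisher may alter every neighborhood and delete all but a vanishing fraction of the edges.

### 3.2 Network Sanitization

Proposed defenses include degree anonymity [13], enforced automorphisms [24], random-walk rewiring [14], fake vertices [21] and resampling from a latent space model [23]. Lee et al. [12] give sufficient conditions for deanonymization in terms of utility, when edges are inserted and deleted independently. These works do not determine the best privacy available at a given fidelity.

## 4 System Model

### 4.1 Preliminaries

We identify a graph with its edge set, and call edges *ties*. For a graph $F$, $e_F(U)$ is the number of edges inside $U$. The infinite $k$-regular tree is $\mathbb T_k$. The number $\eta$ above is the survival probability of a branching process with $\mathrm{Bin}(k-1,s)$ offspring. All model parameters are fixed as $n\to\infty$.

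### 4.2 Correlated Graphs and Sanitizers

As in [6], draw $G\sim SBM(n,p,q)$. The *auxiliary* graph $G_1$ keeps each edge of $G$ with probability $s\in(0,1]$. The *sensitive* graph $G_2$ keeps each with probability $s_2\in(0,1]$. All these choices are independent. We assume that $G_2$ is above the exact recovery threshold:
$$\sqrt{as_2}-\sqrt{bs_2}>\sqrt C.\tag{1}$$

A *sanitizer* is any randomized map from $G_2$ to a graph $H$ on $[n]$. It does not see $G_1$. The publisher releases $H'=\pi(H)$, where $\pi$ is an independent uniform permutation. We call the vertices of $H'$ *positions*.

A tie of $H$ is *true* if it belongs to $G_2$. The sanitizer is *truthful* if $H\subseteq G_2$. It *keeps $k$ ties* if w.h.p. all but $o(n)$ users have at least $k$ true ties in $H$.

### 4.3 Attack Model

An attack sees $G_1$ and $H'$ and guesses a user $\psi(x)$ for some or all positions $x$. It *identifies* $u$ if $\psi(\pi(u))=u$. The guesses need not be distinct, and computation is unrestricted.

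Our privacy guarantees hold against an *informed* adversary, who also knows the sanitizer and the community of every user and every position. An adversary *with seeds* learns in addition $\pi(u)$ for all $u$ in a set of $o(n)$ users, chosen independently of everything else.

Let $\mu_u$ be the informed adversary's posterior distribution of $\pi(u)$. Let $\mathcal U_u$ be the uniform distribution on the $m$ positions of $u$'s community. The *leakage* is
$$\Lambda=\frac1n\sum_u\mathbb E\,\|\mu_u-\mathcal U_u\|_{TV}.$$
The release is *perfectly anonymous* if $\Lambda\to0$. Any attack identifies at most $n\Lambda+C$ users in expectation, because $\sum_u|\psi^{-1}(u)|/m\le C$.

When analyzing a particular attack, we name each position after its user, so that the correct answer is the identity map.

## 5 Conditions for Anonymity

We show that no truthful sanitizer can do better than $\rho(k,s)$. The first lemma concerns $G$ alone, so it applies to all sanitizers at once.

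A *partial permutation* is an injection $\sigma$ from a subset of $[n]$ into $[n]$. Let $B(\sigma)$ be the set of points it moves. A pair is *displaced* if it lies in the domain and meets $B(\sigma)$. Put $\delta_n=(\log n)^{-1/2}$.

**Lemma 2.** *W.h.p., for every partial permutation $\sigma$, at most $|B(\sigma)|+2\delta_nn$ displaced pairs $e$ have both $e\in G$ and $\sigma(e)\in G$.*

*Proof.* Let $c_j$ be the number of cycles of $\sigma$ of length $j$, and put $\kappa(\sigma)=|B(\sigma)|-\sum_{j\ge2}c_j$. At most $4^nn^\kappa$ partial permutations have a given value of $\kappa$. To see this, mark one point on each nontrivial cycle. Record whether each point is outside the domain, fixed, marked, or moved and unmarked, and record the images of the $\kappa$ points of the last kind. The images of the marked points are then forced.

Let $E$ be a set of displaced pairs. Under $\sigma$ it splits into closed orbits and maximal runs $e,\sigma e,\dots,\sigma^{j-1}e$ with $\sigma^je\notin E$. A closed orbit of length $j$ is *regular* if $\sigma^j$ fixes both endpoints of its pairs, which forces $j\ge2$. Otherwise $\sigma^j$ exchanges the endpoints, so they are antipodal on a cycle of $\sigma$. There are at most $n/2$ antipodal pairs. Let $w(E)$ be $|E|$ minus the number of regular orbits in $E$.

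A run of length $j$ contributes $j+1$ pairs to $E\cup\sigma E$, and an orbit of length $j$ contributes $j$. These contributions are disjoint. Put $d=np$ and $z=n/d^2$, so that $pz=1/d$. Summing over collections of runs and orbits gives, for large $n$,
$$\sum_Ez^{w(E)}\,\mathbb P[E\cup\sigma E\subseteq G]\le\exp\Big(\frac{n^2}2\sum_{j\ge1}p^{j+1}z^j+\frac{n^2}2\sum_{j\ge2}p^jz^{j-1}+\frac n2\Big)\le e^{2n}.$$
Hence the probability that some $\sigma$ and $E$ have $E\cup\sigma E\subseteq G$ and $w(E)>\kappa(\sigma)+\delta_nn$ is at most
$$\sum_{\kappa=0}^n4^nn^\kappa e^{2n}z^{-\kappa-\delta_nn}\le(n+1)(4e^2d^2)^nz^{-\delta_nn}=o(1).$$

Suppose there are no such $\sigma$ and $E$. Fix $\sigma$, let $E$ be the set counted in the lemma, and let $t_j$ be its number of regular orbits of length $j$. The endpoints of such an orbit lie on cycles whose lengths divide $j$. Restrict $\sigma$ to its fixed points and cycles of length at most $J$, and restrict $E$ to its regular orbits of length at most $J$. The bound on $w$ gives
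$$S_J:=\sum_{j=2}^J(j-1)(t_j-c_j)\le\delta_nn\qquad\text{for all }J\ge2.$$
Therefore $\sum_{j\ge2}(t_j-c_j)=\sum_{J\ge2}S_J/(J(J-1))\le\delta_nn$. Finally,
$$|E|=w(E)+\sum_{j\ge2}t_j\le\kappa(\sigma)+\sum_{j\ge2}c_j+2\delta_nn=|B(\sigma)|+2\delta_nn.\qquad∎$$

Let $F=H\cap G_2\cap G_1$ be the graph of published true ties that the adversary knows. A user $u$ is *$(r,L)$-anchored* if its $r$-ball in $G$ is a tree, and two edges of $F$ at $u$ each begin at least $L$ paths of length $r$ in $F$.

**Lemma 3.** *Suppose the sanitizer keeps $k\ge3$ ties. For every $L$ and $\epsilon>0$ there is an $r$ such that w.h.p. at least $(\rho(k,s)-\epsilon)n$ users are $(r,L)$-anchored.*

*Proof.* We may assume $(k-1)s>1$. Work in $H\cap G_2$, and call a user *deficient* if its degree is below $k$. From each user grow a random tree of non-backtracking walks to depth $r$. The root chooses $k$ neighbors uniformly. Each later vertex chooses $k-1$ neighbors other than its parent. The growth fails if it meets a deficient user.

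Summed over all roots, the expected number of uses of a given directed edge at step $j$ is at most $(k-1)^{j-1}$. This is clear for $j=1$. For the induction, an edge leaving $v$ has $\deg v-1$ possible predecessors, and each selects it with probability $(k-1)/(\deg v-1)$. There are $o(n)$ deficient users, each with fewer than $k$ incoming edges, so w.h.p. only $o(n)$ growths fail. By Lemma 1, all but $o(n)$ users thus have a tree $r$-ball in $G$ and are the root of a copy of the $r$-ball of $\mathbb T_k$ in $H\cap G_2$.

Given $G$, $G_2$, $H$ and these copies, $G_1$ is an $s$-percolation of $G$. A given edge at the root of a copy begins at least $L$ open paths of length $r$ with probability tending to $s\eta$ as $r\to\infty$, because a supercritical branching process tends to infinity on survival. The $k$ branches are independent. So for large $r$, each copy makes its root anchored with probability at least $\rho-\epsilon/2$. Each of these events is independent of all but $O(\Delta^{2r})$ others, and Chebyshev's inequality finishes the proof. ∎

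Put $\epsilon_n=\sqrt{\delta_n}$. For a partial injection $\phi$ from positions to users, let $e(\phi)$ be the number of edges of $H'$ that it maps into $G_1$. The **density attack** outputs any maximizer of
$$e(\phi)-(1+\epsilon_n)\,|\mathrm{dom}\,\phi|.$$
It needs no knowledge of the sanitizer or of the model parameters.

**Lemma 4.** *Suppose the conclusion of Lemma 2 holds and $H\subseteq G_2$. The density attack makes at most $2\epsilon_nn$ wrong guesses. For all $r$ and $L$, it identifies all but $n/L+6r\epsilon_nn$ of the $(r,L)$-anchored users.*

*Proof.* Let $A$ and $B$ be the sets fixed and moved by the output. Put $f(U)=e_F(U)-(1+\epsilon_n)|U|$, which is the score of the identity map on $U$. Both $H$ and $G_1$ are subgraphs of $G$. So Lemma 2 and optimality give, for every $U$,
$$f(U)\le f(A)-\epsilon_n|B|+2\delta_nn.\tag{2}$$
Taking $U=A$ yields $|B|\le2\epsilon_nn$.

Now take $U=A\cup W$, with $W$ disjoint from $A$. Then (2) gives $e_F(A\cup W)-e_F(A)\le|W|+3\epsilon_nn$. Consider the edges of $F$ that are not inside $A$. By the deficiency form of Hall's theorem, all but a set $D$ of at most $3\epsilon_nn$ of them can be assigned injectively to endpoints outside $A$. Orient each assigned edge away from its assigned endpoint. Every user then has at most one successor.

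Let $u\notin A$ be anchored. One of its two distinguished edges is not oriented out of $u$. Follow a path $u=u_0,u_1,\dots,u_r$ of $F$ that begins with this edge. Unless $u_0u_1\in D$, it is oriented from $u_1$ to $u_0$. Then $u_1\notin A$, and $u_1u_2$ is not oriented out of $u_1$. By induction, the path points toward $u$ until it first meets $D$.

There are two cases. If one of these paths meets $D$, then $u$ is reached from an endpoint of an edge of $D$ in fewer than $r$ successor steps. This holds for at most $2r|D|$ users. Otherwise $u$ is the $r$th successor of at least $L$ users. This holds for at most $n/L$ users. ∎

**Theorem 1 (Converse for truthful sanitizers).** *Let $k\ge3$. Against every truthful sanitizer that keeps $k$ ties, the density attack w.h.p. identifies at least $(\rho(k,s)-o(1))n$ users and makes $o(n)$ wrong guesses.*

*Proof.* Fix $\epsilon>0$, let $L=\lceil1/\epsilon\rceil$, and take $r$ from Lemma 3. By Lemma 4, w.h.p. the attack identifies at least $(\rho-2\epsilon-o(1))n$ users. ∎

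Since $\rho(k,s)\to1$ as $k\to\infty$, every truthful release in which almost all degrees diverge exposes almost every user. This includes subsampling at any constant rate.

## 6 Community Recovery with Optimal Anonymity

### 6.1 The Sanitizer

Fix $k\ge3$, and put $\alpha=(\log n)^{-1/8}$ and $p_2=ps_2$. The sanitizer $\mathcal M_k$ recovers the communities by Fact A. It then treats each community $V$ independently, using the graph $\Gamma=G_2[V]$.

1. Find a Hamilton cycle and a $2k$-regular spanning subgraph of $\Gamma$. Let $J$ be their union.
2. Give each user $k$ stubs. While at least $\alpha m$ stubs are free, choose uniformly a pair of free stubs whose owners are joined by an unselected edge of $\Gamma$. Select that edge and remove the two stubs.
3. Add all edges of $J$ at users who have a free stub. Then add a minimal set of edges of $J$ that makes $V$ connected.

The output $H$ consists of the selected and added edges. If a step fails, $H$ is empty. Regular spanning subgraphs can be found by a matching algorithm, so $\mathcal M_k$ runs in polynomial time. Step 2 is the pairing process of Steger and Wormald [20], run inside $\Gamma$.

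A user is *$R$-plain* if its $R$-ball in $G$ is a tree, and every user within distance $R$ of it in $H$ has $H$-degree $k$ and is not a seed.

We compare the real experiment $\mathbb P$ with a *planted* one, a device familiar from random constraint satisfaction [1]. In a planted model, $H$ is drawn first, from a law that has no edges between communities and is invariant under permutations within communities. Then $(G,G_1,G_2)$ is drawn conditionally on $H\subseteq G_2$. The partition, $\pi$ and the seeds are as before.

**Lemma 5.** *There are an event $\mathcal E$ of probability $1-o(1)$ and a planted model $\mathbb Q$ with the following properties.*

*(a) On $\mathcal E$, the conclusions of Lemma 1 hold, the components of $H$ are the communities, and all degrees of $H$ lie in $[k,4k]$. For each fixed $R$, all but $o(n)$ users are $R$-plain, uniformly on $\mathcal E$.*

*(b) Uniformly over events $\mathcal A$, we have $\mathbb P[\mathcal A\cap\mathcal E]\le e^{o(n)}\,\mathbb Q[\mathcal A]$.*

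*Proof.* Condition (1) implies $as_2/C>1$, so Fact B applies to each community. We claim that w.h.p., for all $x\in\{0,\dots,k\}^V$ with $|x|:=\sum_ux_u\ge\alpha m$,
$$\sum_{uv\in\Gamma}x_ux_v\ge(1-\alpha)p_2\binom{|x|}2+k^3m.\tag{3}$$
The left side has mean $\mu=(1-O(1/|x|))\,p_2\binom{|x|}2=\Omega(m(\log n)^{3/4})$. By the Chernoff bound, it falls below $(1-\alpha/2)\mu$ with probability at most $e^{-\alpha^2\mu/(8k^2)}=e^{-\Omega(m\sqrt{\log n})}$. There are only $(k+1)^m$ vectors $x$, and $\alpha\mu/m\to\infty$. This proves the claim.

Let $\mathcal E$ be the event that community recovery and Step 1 succeed, and that Lemma 1 and (3) hold. Apply (3) to the vector of free stubs. Edges already selected account for at most $k^3m$ stub pairs. So at every stage of Step 2, a fraction at least $(1-\alpha)p_2$ of all free pairs is admissible. In particular, Step 2 runs for a deterministic number $t\le km/2$ of rounds.

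Each component after Step 2 either contains a free stub or is $k$-regular. A $k$-regular component contains a cycle of length at most $\sqrt{\log n}$ or has more than $\sqrt{\log n}$ vertices. So there are at most $\alpha m+\sqrt n+m/\sqrt{\log n}\le2\alpha m$ components. Since $J$ has maximum degree at most $2k+2$, Step 3 adds at most $\ell=4k\alpha m$ edges, and the final degrees lie in $[k,3k+2]$. Only endpoints of added edges can have degree different from $k$. Together with Lemma 1, this proves (a).

For (b), let $\nu_0(h_0)$ be the probability that $t$ rounds of *unrestricted* uniform stub pairing produce the simple graph $h_0$. On $\mathcal E$, Step 2 produces $h_0$ with probability at most $((1-\alpha)p_2)^{-t}\nu_0(h_0)$. The output on $V$ therefore equals $h$ with probability at most
$$\mathbf 1\{h\subseteq\Gamma\}\,p_2^{-|h|}\,\nu(h),\qquad\text{where}\quad\nu(h)=(1-\alpha)^{-t}\sum_{h_0\subseteq h,\ |h\setminus h_0|\le\ell}\nu_0(h_0)\,p_2^{|h\setminus h_0|}.$$
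The measure $\nu$ is invariant under permutations of $V$. Its total mass is at most
$$(1-\alpha)^{-t}\sum_{j\le\ell}\frac{(m^2p_2)^j}{j!}\le(1-\alpha)^{-t}\Big(\frac{em^2p_2}\ell\Big)^{\ell}=e^{O(\alpha m\log\log n)}=e^{o(n)}.$$
Multiplying the law of $(G,G_1,G_2)$ by $\mathbf 1\{h\subseteq\Gamma\}p_2^{-|h|}$ is exactly conditioning on $h\subseteq G_2$. So (b) holds when $\mathbb Q$ draws $H$ from the normalized product of the measures $\nu$. ∎

Thus any event that is exponentially unlikely under $\mathbb Q$ has probability $o(1)$ under $\mathbb P$. Let $\Phi$ be the set of bijections from positions to users that agree with the community labels and the seeds. Two properties of $\mathbb Q$ follow from its definition.

**(Q1)** Given $H'$, the labels and the seeds, $\pi^{-1}$ is uniform on $\Phi$.

**(Q2)** Given also $\pi$, pairs belong to $G_1$ independently. Edges of $H$ do so with probability $s$. Other pairs do so with probability $ps$ inside communities and $qs$ between them.

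### 6.2 The Optimal Re-identification Rate

A user in a small tree hanging from the rest of $F$ can trade places with about $\log n$ other users. We turn this into an exponential bound.

Assume $s<1$. Fix $r$ and an attack $\psi$, which we take to be deterministic by conditioning on its coins. For a set $T$ of positions, let $N[T]$ be $T$ together with its neighbors in $H'$.

A *swap* consists of two disjoint, connected, seed-free sets $T,T'$ of at most $r$ positions in one community, and a bijection $T\to T'$. Let $\tau$ be the involution that exchanges them along this bijection. The swap is *available at* $\phi\in\Phi$ if

1. $\phi(x)=\psi(x)$ for some $x\in T$;
2. $e(\phi\circ\tau)\ge e(\phi)$;
3. $G_1$ has an edge between $\phi(N[T])$ and $\phi(T')$.

Let $\Psi(\phi)$ be the number of swaps available at $\phi$.

**Lemma 6.** *Under $\mathcal M_k$, for every fixed $c>0$, w.h.p. $\Psi(\pi^{-1})<cn\log n$.*

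*Proof.* Fix a view of the adversary in which $H'$ has maximum degree at most $4k$ and $G_1$ has maximum degree at most $\Delta$. By (Q1) and (Q2), the posterior $\mu$ of $\pi^{-1}$ under $\mathbb Q$ satisfies
$$\mu(\phi)\propto\Big(\frac{1-ps}{p(1-s)}\Big)^{e(\phi)}.$$
The base exceeds one for large $n$. So an available swap never decreases $\mu$.

We need two counts, in which $K$ depends only on $k$ and $r$.

First, at most $K\Delta$ swaps available at $\phi$ have a given position in $N[T]\cup N[T']$. Indeed, one of the two sets has boundedly many choices, and condition 3 leaves $O(\Delta)$ choices for the other. Availability depends only on the values of $\phi$ on $N[T]\cup N[T']$. So performing one swap decreases $\Psi$ by at most $2rK\Delta$.

Second, a given $\phi'$ arises as $\phi\circ\tau$ from at most $Kn$ pairs of a bijection $\phi$ and a swap available at it. Choose the position $x$ of condition 1. Then $\tau(x)$ is determined, since $\phi'(\tau(x))=\psi(x)$, and boundedly many swaps remain.

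Double counting now gives
$$y\,\mu(\Psi\ge y)\le Kn\,\mu(\Psi\ge y-2rK\Delta).$$
Iterate from $y=cn\log n$ for as long as $y\ge\frac c2n\log n$. There are $\Theta(n)$ steps, each contributing a factor at most $2K/(c\log n)$. So $\mu(\Psi\ge cn\log n)\le e^{-\Omega(n\log\log n)}$, uniformly in the view. Lemma 5 completes the proof. ∎

**Theorem 2 (Achievability).** *Let $k\ge3$. The sanitizer $\mathcal M_k$ is truthful. W.h.p. every user keeps at least $k$ ties, and the connected components of the release are exactly the communities. Every informed adversary with seeds w.h.p. identifies at most $(\rho(k,s)+o(1))n$ users.*

*Proof.* Only the last claim remains. Since $\rho(k,1)=1$, assume $s<1$. We work under $\mathbb P$ and name positions after their users.

Fix $\epsilon>0$. The branch at $u$ through an edge $uv\in H$ is *small* if the paths of $F$ that begin with $uv$ reach at most $r_0$ users. In $\mathbb T_k$ this has probability tending to $1-s\eta$ as $r_0\to\infty$. Choose $r_0$ so that at least $k-1$ branches at the root are small with probability at least $1-\rho-\epsilon$. Put $r=kr_0$, and write *plain* for $(r+2)$-plain.

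W.h.p. all but $o(n)$ users have at least $\frac12\log n$ neighbors in $G$ within their community. Users that are not plain meet $o(n\log n)$ edges of $G$ in total. So all but $o(n)$ users $v$ are plain and have at least $\frac14\log n$ plain $G$-neighbors $w$ in their community with $vw\notin H$.

Let $\mathsf t$ be a rooted tree with at most $r$ vertices and maximum degree at most $k$. Call such a neighbor $w$ a *$\mathsf t$-slot* of $v$ if $vw\in G_1$ and the $F$-component of $w$, rooted at $w$, is isomorphic to $\mathsf t$. Given $G$ and $H$, this has probability at least $s^r(1-s)^{kr}$. The events for different $w$ are independent, because they concern different branches of the tree around $v$ in $G$. So for some $c'>0$, w.h.p. all but $o(n)$ users have at least $c'\log n$ slots for every $\mathsf t$. Call these users *rich*.

Call $u$ *loose* if it is plain, all its $H$-neighbors are rich, and at least $k-1$ of its branches are small. Since $H$ has bounded degree, Chebyshev's inequality shows that w.h.p. at least $(1-\rho-2\epsilon)n$ users are loose.

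Let $u$ be loose, and choose $uv\in H$ so that all the other branches are small. Let $T$ be the component of $u$ in $F-uv$. It is a tree on at most $r$ vertices, which we root at $u$. Take any $T$-slot $w$ of $v$, and let $T'$ be the $F$-component of $w$. The sets $T$ and $T'$ lie in different branches at $v$ in $G$, so they are disjoint and avoid $v$.

Exchange $T$ and $T'$ along a rooted isomorphism. Edges of $F$ inside $T$ or $T'$ go to edges of $F$. The edge $uv$ goes to $wv\in G_1$. All other edges of $F$ are fixed. Hence conditions 2 and 3 hold at $\pi^{-1}$. Condition 1 holds if $u$ is identified.

Each swap arises from at most $r$ users $u$. If $\epsilon n$ loose users were identified, we would have $\Psi(\pi^{-1})\ge\epsilon c'n\log n/r$, which Lemma 6 excludes. So w.h.p. at most $(\rho+3\epsilon)n$ users are identified. ∎

Theorems 1 and 2 together show that $\rho(k,s)$ is the optimal rate. For instance, when $k=3$ and $s\ge\frac12$, it equals $y^2(3-2y)$ with $y=2-1/s$.

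### 6.3 The Safe Region

An adversary who identifies nobody might still narrow each user down to a short list. Below the threshold, even this is impossible.

**Theorem 3 (Perfect anonymity).** *If $k\ge3$ and $(k-1)s\le1$, then $\mathcal M_k$ is perfectly anonymous against an informed adversary with seeds.*

*Proof.* Let $A_u$ be the set of positions where $\mu_u$ exceeds $1/m$. It is a function of the adversary's view, and $n\Lambda=\mathbb E Z$, where
$$Z=\sum_u\Big(\mathbf 1\{\pi(u)\in A_u\}-\frac{|A_u|}m\Big).$$
Fix $0<\epsilon<\frac12$. Condition on $H'$, the labels and the seeds. By Lemma 5(a), we may assume that $H'$ has maximum degree at most $4k$, and that all but $o(n)$ of its balls of any fixed radius are seed-free copies of the ball in $\mathbb T_k$. By Lemma 5(b), it suffices to prove $\mathbb Q[Z>6\epsilon n]\le e^{-\Omega(n)}$ for arbitrary sets $A_u$ determined by the view.

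*Step 1: a stronger adversary.* Define $s^\circ$ by $(1-s^\circ)(1-ps)=1-s$, so that $s^\circ\to s$. By (Q2), we can write $G_1=F^\circ\cup G^\circ$. Here $F^\circ$ is an $s^\circ$-percolation of $H$, and $G^\circ$ is an independent $SBM(n,ps,qs)$ on the same partition. Condition on $G^\circ$ too. The sets $A_u$ are then functions of $F^\circ$. The graph $K=\pi(F^\circ)$ is an $s^\circ$-percolation of $H'$, independent of $\pi$. Given $K$ and $F^\circ$, the map $\pi$ is uniform among the isomorphisms $F^\circ\to K$ that respect labels and seeds.

*Step 2: types.* Percolation clusters in $\mathbb T_k$ are almost surely finite, including when $(k-1)s=1$. Choose $r$ so that the root cluster has at most $r$ vertices with probability at least $1-\epsilon$.

A vertex of $K$ or $F^\circ$ is *typed* if its component is a seed-free tree with at most $r$ vertices and maximum degree at most $k$. Its type $\mathsf t$ is its community together with that rooted tree. Let $\beta_{\mathsf t}>0$ be the probability that the root cluster in $\mathbb T_k$ is that tree. Let $I_{\mathsf t}$ be the users, and $P_{\mathsf t}$ the positions, of type $\mathsf t$. These two sets have equal size.

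Changing one edge of $K$ changes at most $2r$ types. So McDiarmid's bounded differences inequality gives, with probability $1-e^{-\Omega(n)}$,
$$|I_{\mathsf t}|\ge(1-\epsilon)\beta_{\mathsf t}m\quad\text{for all }\mathsf t.\tag{4}$$
In that case at most $2\epsilon n$ users are untyped.

*Step 3: averaging over isomorphisms.* Let $g_{\mathsf t}(x)$ be the fraction of users $u\in I_{\mathsf t}$ with $x\in A_u$, or zero if $I_{\mathsf t}$ is empty. These functions are determined by $F^\circ$. Put
$$Y=\sum_{u\text{ typed}}\mathbf 1\{\pi(u)\in A_u\},\qquad M=\sum_{\mathsf t}\sum_{x\in P_{\mathsf t}}g_{\mathsf t}(x),\qquad\bar M=\sum_{\mathsf t}\beta_{\mathsf t}\sum_xg_{\mathsf t}(x).$$
Given $K$ and $F^\circ$, the position of $u\in I_{\mathsf t}$ is uniform on $P_{\mathsf t}$, so $Y$ has conditional mean $M$. Expose the images of the typed components one at a time. Exchanging two images changes $Y$ by at most $2r$, so the martingale increments are at most $2r$. Azuma's inequality gives $Y\le M+\epsilon n$ with probability $1-e^{-\Omega(n)}$.

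*Step 4: averaging over percolation.* First hold the functions $g_{\mathsf t}$ fixed, and let $K$ be an unconditioned percolation. Then $\mathbb E M\le\bar M+o(n)$, and one edge changes $M$ by at most $2r$. So
$$\Pr[M>\bar M+\epsilon n]\le e^{-c_1n},\tag{5}$$
where $c_1>0$ does not depend on the $g_{\mathsf t}$.

In fact the $g_{\mathsf t}$ depend on $K$ through $F^\circ$, and we must account for this. Call two subgraphs of $H'$ equivalent if some permutation that preserves labels and fixes seeds maps one to the other. By (Q1), $F^\circ$ and $K$ are conditionally independent given the class of $K$.

Call $K$ *tame* if at most $\delta n$ positions lie in components that contain a seed or have more than $R$ vertices. The class of a tame graph is determined by the union of those components and by the number of other components of each shape in each community. So there are at most
$$(e/\delta)^{\delta n}\,2^{2k\delta n}\,n^{O_R(1)}$$
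tame classes. Choose $\delta$ so that, for any fixed $R$, this is at most $e^{c_1n/2}$ for large $n$. Then choose $R$ so that the root cluster in $\mathbb T_k$ exceeds $R$ vertices with probability less than $\delta/2$. By bounded differences, $K$ is tame with probability $1-e^{-\Omega(n)}$.

For a fixed class, conditional independence and (5) bound by $e^{-c_1n}$ the probability that $K$ lies in this class and $M>\bar M+\epsilon n$. Summing over tame classes shows that $M\le\bar M+\epsilon n$ with probability $1-e^{-\Omega(n)}$.

*Step 5: conclusion.* By (4),
$$\bar M=\sum_{\mathsf t}\frac{\beta_{\mathsf t}}{|I_{\mathsf t}|}\sum_{u\in I_{\mathsf t}}|A_u|\le\sum_{u\text{ typed}}\frac{|A_u|}m+2\epsilon n.$$
Adding the untyped users and the errors of Steps 3 and 4 gives $Z\le6\epsilon n$. ∎

**Corollary 1.** *Assume (1), let $k\ge1$, and let the adversary be informed and seedless. There is a truthful sanitizer that keeps $k$ ties, allows exact community recovery and is perfectly anonymous if and only if*
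$$k\le1+\frac1s.$$
*For larger $k$, every truthful sanitizer that keeps $k$ ties exposes a positive fraction of the users.*

*Proof.* For $k\ge3$, apply Theorems 1–3. For $k\le2$ the inequality always holds. Publish one Hamilton cycle in each community, which w.h.p. is possible by Facts A and B. Composing $\pi$ with a rotation of the cycles changes neither its law nor the adversary's view. So whenever the construction succeeds, $\pi(u)$ is uniform on its community, even given $G$, $G_2$, $H$ and the view. Convexity of total variation gives $\Lambda=o(1)$. ∎

The safe region therefore contains every parameter choice satisfying (1). It includes $s=1$, where the subsampling construction of [6] has no safe region.

## 7 Fake Ties

We now allow $H$ to be any graph on $[n]$. First, when the adversary has a few seeds, a sparse release gains no additional perfectly anonymous ties by lying. The attack compares neighborhoods of seeds, as in [15].

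**Theorem 4.** *Let $k\ge3$ and $(k-1)s>1$. Suppose a sanitizer keeps $k$ ties and w.h.p. publishes at most $n^{1+o(1)}$ edges. Then, with a suitable number $o(n)$ of uniformly random seeds, $\liminf\Lambda\ge\rho(k,s)>0$.*

*Proof.* Fix $\delta>0$ and take $\lceil\delta n\rceil$ seeds. Let $L=\lceil\delta^{-2}\rceil$, and take $r$ from Lemma 3 with $\epsilon=\delta$. Call a vertex of $H$ a *hub* if its degree exceeds $n^{1/(2r)}$. There are at most $n^{1-1/(2r)+o(1)}$ hubs. By Lemma 1, only $o(n)$ users are within distance $r$ of a hub in $G$.

For a user $u$, consider the seeds within distance $r$ of $u$ in $G_1$. Let $A_u$ be the set of positions joined to one of their positions by a hub-free path of length at most $r$ in $H'$. The adversary can compute $A_u$, and w.h.p. $|A_u|\le n^{1/2+o(1)}$ for all $u$.

An anchored user has a seed within distance $r$ in $F$ with probability at least $1-e^{-1/\delta}$. If the user is also far from all hubs, then $\pi(u)\in A_u$. Since $\|\mu_u-\mathcal U_u\|_{TV}\ge\mu_u(A_u)-|A_u|/m$, we get $\Lambda\ge\rho-\delta-e^{-1/\delta}-o(1)$. Now let $\delta\to0$ slowly. ∎

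Next we consider large degrees, with no seeds and no limit on the number of fake ties. Let $d_u$ be the degree of $u$ in $H$. The *precision* $\theta_u$ is the fraction of these $d_u$ ties that are true.

Fix $D\ge1$ and put $\gamma=D^{-1/4}$. An *arc* is an ordered pair $(x,y)$ of adjacent positions with $d_x\ge D$. It has weight $1/d_x$, so all arcs together weigh at most $n$. For a graph $\Gamma$ on the users and a bijection $\phi$ from positions to users, let $\Gamma(\phi)$ be the set of arcs that $\phi$ maps into $\Gamma$.

The procedure $\mathrm{Cover}(\Gamma,\gamma)$ chooses bijections $\phi_1,\phi_2,\dots$ one at a time. Each $\Gamma(\phi_j)$ must cover previously uncovered arcs of weight at least $\gamma n$, and the procedure stops when this is impossible. It makes at most $1/\gamma$ choices.

The **voting attack** runs $\mathrm{Cover}(G_1,\gamma)$. Each covered arc $(x,y)$ casts a vote at $x$ for the user $\phi_j(x)$, where $j$ is the first index that covers it. At each position that has votes, the attack outputs a uniformly random one. Let $q_u$ be the fraction of correct votes at the position of $u$, or zero if there are no votes. This is the probability, over the final random choice, that $u$ is identified.

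**Theorem 5.** *For every sanitizer and every $D\ge1$,*
$$\mathbb E\sum_{u:\,d_u\ge D}(\theta_u-q_u)_+\le\frac{12\,n}{s\,D^{1/4}}+o(n),$$
*where the $o(n)$ term depends on neither the sanitizer nor $D$.*

*Proof.* Condition on $G$, $G_2$ and $H$, and assume the conclusion of Lemma 2. Its failure contributes $o(n)$. For any two bijections $\phi,\phi'$, apply Lemma 2 to $\phi'\circ\phi^{-1}$. At most $2n$ edges are counted there, which gives:

($*$) The arcs in $G(\phi)\cap G(\phi')$ on which $\phi$ and $\phi'$ differ have total weight at most $4n/D=4\gamma^4n$.

Let $N_u$ be the number of votes at $u$, and $V_u$ the number of correct ones. All sums below are over users with $d_u\ge D$.

*There are enough correct votes.* The number of true ties at $u$ that lie in $G_1$ is $\mathrm{Bin}(\theta_ud_u,s)$. Divided by $d_u$, it has mean $s\theta_u$ and standard deviation at most $\gamma^2$. The corresponding arcs belong to $G_1(\mathrm{id})$. Those left uncovered weigh less than $\gamma n$, by the stopping rule. Those that vote incorrectly weigh at most $\gamma^{-1}\cdot4\gamma^4n$, by ($*$). Hence
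$$\mathbb E\sum_u(s\theta_u-V_u/d_u)_+\le6\gamma n.\tag{6}$$

*There are not too many votes.* The $\phi_j$ depend on $G_1$, so we compare them with a family that does not. Let $\chi_1,\chi_2,\dots$ be an output of $\mathrm{Cover}(G,\gamma^2)$, chosen as a function of $G$ and $H$. It has at most $\gamma^{-2}$ members. For an arc that it covers, let $g(u,v)\in G$ be the image of the arc under the first $\chi_i$ that covers it.

Consider an arc in $G_1(\phi_j)\subseteq G(\phi_j)$. Its image $g(u,v)$ exists and lies in $G_1$, with two exceptions. The arc may be covered by no $\chi_i$, and such arcs weigh less than $\gamma^2n$. Or $\phi_j$ may differ on it from the first $\chi_i$ that covers it, and by ($*$) such arcs weigh at most $\gamma^{-2}\cdot4\gamma^4n$. Over all $j$, the exceptions weigh at most $5\gamma n$.

Let $X_u$ be the number of arcs $(u,v)$ with $g(u,v)\in G_1$. Its mean is at most $sd_u$. Each $\chi_i$ is injective, so an edge of $G$ equals $g(u,v)$ for at most $\gamma^{-2}$ values of $v$. Thus $\mathrm{Var}\,X_u\le\gamma^{-2}d_u$, and $X_u/d_u$ has standard deviation at most $\gamma$. Hence
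$$\mathbb E\sum_u(N_u/d_u-s)_+\le6\gamma n.\tag{7}$$

Finally, checking the cases $N_u\le sd_u$ and $N_u>sd_u$ separately shows that
$$s(\theta_u-q_u)\le(s\theta_u-V_u/d_u)_++(N_u/d_u-s)_+.$$
The theorem follows from (6) and (7). ∎

Say that a sanitizer has *precision $\theta$ at large degree* if, for some $D_n\to\infty$, w.h.p. all but $o(n)$ users have $d_u\ge D_n$ and $\theta_u\ge\theta-o(1)$.

**Corollary 2.** *Let $0<\theta\le1$ and $\ell=\lfloor1/\theta\rfloor$. Against every sanitizer with precision $\theta$ at large degree, a seedless attack assigns each position a list of at most $\ell$ users that w.h.p. contains the right user for all but $o(n)$ positions. It can therefore identify $(1/\ell-o(1))n$ users in expectation.*

*Conversely, one such sanitizer retains every tie of $G_2$ and holds every informed seedless adversary to $(1/\ell+o(1))n$ users in expectation.*

*Proof.* We have $\theta>1/(\ell+1)$. By Theorem 5 with $D=D_n$ and Markov's inequality, w.h.p. all but $o(n)$ users have $q_u>1/(\ell+1)$. At each position, list the users whose share of the votes exceeds $1/(\ell+1)$. There are at most $\ell$ of them, and the attack guesses uniformly among them.

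For the converse, we enforce an automorphism as in [24]. Recover the communities. Choose a permutation $g$ that preserves them and whose cycles all have length $\ell$, apart from fewer than $\ell$ fixed points per community. Let $H=\bigcup_{j<\ell}g^j(G_2)$. W.h.p. all but $o(n)$ degrees in $G_2$ are $1+o(1)$ times their common mean, which is of order $\log n$. So this sanitizer has precision $1/\ell\ge\theta$ at large degree.

When the communities are recovered correctly, the $\ell$ permutations $\pi\circ g^j$ are equally likely and give the same view. Apart from the fixed points, each guess is therefore correct with probability at most $1/\ell$. ∎

In particular, any precision $\theta>\frac12$ exposes almost every user, however the fake ties are chosen. If the construction is applied only to the ties of $G_2$ inside communities, the same bounds hold and the components of the release are the communities.

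## 8 Conclusion

Exact community recovery is compatible with perfect anonymity throughout the exact recovery region. The cost is in true ties. A truthful release can leave each user $\lfloor1+1/s\rfloor$ of them, and beyond that point the best achievable re-identification rate is $\rho(k,s)$. At large degrees, fake ties can hide a user among $\lfloor1/\theta\rfloor$ candidates and no more.

These results have limits. The privacy guarantees cover all but a vanishing fraction of the users. The optimal truthful release discards the ties between communities, and our sanitizers do not add vertices. The seedless attacks take exponential time, so a publisher facing only efficient adversaries may be able to release more.

One case remains open. For releases that have bounded degree and contain fake ties, Theorem 4 needs seeds. We expect that $(k-1)s=1$ is the threshold there without seeds as well, but we have not proved it.
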